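# Exact inference in Gaussian process networks: nearly linear algorithms and a complexity classification

Claude

*Autonomous unpublished manuscript*

## Abstract

The covariance of a Gaussian process network (GNet) is a sum of state-space covariances, each with its own ordering of the data. It can be multiplied by a vector in linear time, and we determine when it can also be inverted quickly. For arbitrary inputs and a fixed number of final neurons, we compute the predictive mean to high accuracy in $(n+\kappa\sqrt{nW})^{1+o(1)}$ operations. Here $\kappa$ is the ratio of the total to the noise standard deviation, and $W=O(n)$ counts the correlation lengths occupied by the data. When $\kappa$ may be polynomially large, one neuron or two exponential neurons still admit nearly linear time. Every other architecture has exactly the complexity exponent of general sparse linear systems. For three exponential neurons, any polynomial improvement of our bound between linear and quadratic time would improve on conjugate gradients for general sparse matrices. Finally, high-precision likelihoods and predictive variances are as hard as directed cycle detection, already for two neurons and bounded $\kappa$.

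## 1 Introduction

A Gaussian process (GP) with scalar inputs and a state-space kernel can be conditioned on data in linear time by a Kalman filter [2, 3]. Many models for multivariate inputs try to inherit this speed by adding several such processes. Each summand orders the observations differently, so no common filter is available. How much of the one-dimensional speed survives the addition?

The question is central to the GNet of Gu [1], whose neurons are GPs acting on learned scalar inputs. His jointly inverse Kalman filter (JIKF) multiplies the covariance by a vector in linear time after sorting. Predictions and gradients, however, require linear solves. These are carried out by preconditioned conjugate gradients (CG) without a bound on the number of iterations, and exact predictive variances are left as an expensive step. Covariances of the same form arise in additive splines [4], additive and projection pursuit GPs [5, 6], and crossed random effects [7].

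Existing accelerations include backfitting [4, 5], kernel multigrid [8], and low-rank or Fourier-based preconditioning [9, 10]. Their performance depends on the design or on rapid spectral decay, and neither is controlled when the inputs and ranges are learned. For arbitrary inputs, the trace of the covariance and the standard theory of CG [11] give about $(n\kappa^2)^{1/3}$ iterations. With JIKF this is $n^{4/3}\kappa^{2/3}$ operations, the best general guarantee we know.

Our first contribution is a pair of faster algorithms that make no assumption on the inputs. The first takes $O(n\kappa\log n\log(1/\epsilon))$ operations per neuron, so it is nearly linear at every fixed signal-to-noise ratio. The second replaces $n\kappa$ by $n+\kappa\sqrt{nW}$. With bounded inputs and inverse ranges, it remains nearly linear down to a relative noise variance of $1/n$.

Our second contribution is a classification of all architectures. Apart from a single neuron and a pair of exponential neurons, every GNet can solve arbitrary sparse linear systems with nearly linear overhead. This includes two neurons with the default Matérn kernel of [1] on the unit square. For three neurons the reduction turns the condition number into $\kappa$ with only a logarithmic loss, which shows in what sense our algorithms are optimal. We also separate prediction from exact uncertainty quantification: high-precision variances and likelihoods are hard as soon as there are two neurons.

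Several ideas come from numerical algorithms. We use the accelerated coordinate method of Lee and Sidford [12], whose combination with a tree data structure has a precedent in Laplacian solvers [12, 13]. Our multilevel method follows recursive preconditioning [14] and leverage-score sampling along a path of ridge parameters [15]. Completeness for structured linear systems, proved through binary arithmetic gadgets, is due to Kyng and Zhang [16], whose reductions lose polynomial factors in the condition number. Lower bounds for spectral sums through cycle counting appear in [17].

Section 2 sets up the problem and gives an updatable form of JIKF. Section 3 presents the algorithms, Section 4 the classification and lower bounds, and Section 5 the remaining questions. All proofs are in the Supplementary Material.

## 2 Gaussian process networks with different orderings

As in [1], we condition on the hidden layers, so the depth plays no role. Let the final layer have $d$ neurons. Let $t_{j,i}\in\mathbb R$ be the input of neuron $j$ at observation $x_i$, multiplied by its inverse range. The Matérn correlation with smoothness $\nu=q-1/2$ has the form

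$$
c_q(u)=e^{-u}\sum_{l=0}^{q-1}f_l\,\frac{u^l}{l!},\qquad f_0=1,\quad f_l\ge0 .
$$

The exponential kernel has $q=1$, and the default kernel of [1] has $q=3$. We call $\mathbf q=(q_1,\dots,q_d)$ the architecture.

Scale the responses so that the noise variance is one. The covariance of $y\in\mathbb R^n$, with $n\ge2$, is

$$
\Sigma=I+K,\qquad K=\sum_{j=1}^d\sigma_j^2R_j,\qquad R_j(i,i')=c_{q_j}(|t_{j,i}-t_{j,i'}|),
$$

where $\sigma_j\ge0$. Define

$$
\kappa=\Big(1+\sum_j\sigma_j^2\Big)^{1/2},\qquad W=\sum_{j:\,\sigma_j>0}\#\{\lfloor t_{j,i}\rfloor:1\le i\le n\}.
$$

Thus $\kappa^{-2}$ is the relative noise variance. Always $W\le dn$, and $W=O(d)$ for bounded inputs and inverse ranges. The condition number of $\Sigma$ can be of order $n\kappa^2$.

Write $\|v\|_A^2=\langle v,Av\rangle$ and $\alpha^\star=\Sigma^{-1}y$. A *solve at accuracy $\epsilon$* returns $\alpha$ with

$$
\|\alpha-\alpha^\star\|_\Sigma\le\epsilon\|\alpha^\star\|_\Sigma .
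$$

The resulting predictive mean is within $\epsilon\kappa\|y\|$ of the exact one at every test input.

We count arithmetic operations, comparisons, elementary functions and random draws at unit cost. Constants may depend on $\max_jq_j$. Algorithms may be randomized and succeed with probability $2/3$. A solve can be repeated to raise this probability, keeping the output with the smallest value of $\alpha^T\Sigma\alpha-2y^T\alpha$.

### 2.1 An updatable form of JIKF

JIKF passes partial sums along the sorted inputs. Keeping these sums in a tree allows a single coefficient to change without a new pass.

**Lemma 2.1.** *After $O(n\log n)$ preprocessing and with $O(n)$ storage, one can maintain $v\in\mathbb R^n$ so that each of the following takes $O(\log n)$ operations: changing one entry of $v$, and evaluating $\sum_iv_ic_q(|t-t_i|)$ at any $t\in\mathbb R$.*

## 3 Accelerated prediction for arbitrary inputs

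The diagonal of $\Sigma$ equals $\kappa^2$, even when its largest eigenvalue is of order $n\kappa^2$. Coordinate methods depend on the diagonal, and Lemma 2.1 makes their steps cheap.

**Theorem 3.1 (Coordinate solver).** *For every GNet and all inputs, a solve at accuracy $\epsilon$ takes*

$$
O\{d\,n\,\kappa\log n\,\log(2/\epsilon)\}
$$

*operations and $O(dn)$ storage.*

The validation gradients in [1] use two solves and a number of JIKF products. At bounded $\kappa$, a full-batch training step therefore has nearly linear cost.

When many inputs share a correlation length, a noisier version of the model can be represented by a small weighted subsample. Using these subsamples recursively as preconditioners gives a stronger bound.

**Theorem 3.2 (Multilevel solver).** *Let $\Lambda=\log(3n\kappa)$. For every GNet and all inputs, a solve at accuracy $\epsilon$ takes*

$$
d\,\big(n+\kappa\sqrt{nW}\big)\,e^{O(\sqrt\Lambda\log\Lambda)}\log(2/\epsilon)
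$$

*operations.*

Besides the single neuron, one architecture avoids any polynomial dependence on $\kappa$. The argument parallels the known relation between two-way fixed effects and graph Laplacians [18].

**Theorem 3.3 (Two exponential neurons).** *If $\mathbf q=(1,1)$, a solve at accuracy $\epsilon$ takes $n(\log n)^{O(1)}\log(n\kappa/\epsilon)$ operations.*

Combining any of these solvers with perturbation sampling [19] gives predictive variances with a guaranteed relative error.

**Corollary 3.1.** *The predictive variances at $n^*$ test inputs can all be computed within a factor $1\pm\eta$ using $O(\eta^{-2}\log(2n^*))$ solves at accuracy $\{\eta/(nn^*\kappa)\}^{O(1)}$. Each solve needs $O\{d(n+n^*)\log(n+n^*)\}$ further operations.*

## 4 Theoretical limits

### 4.1 Predictive means and sparse linear systems

Consider a nonsingular system $Mx=v$ with $m$ nonzero entries, at most $\Delta$ in each row and column, and condition number at most a given $\kappa_M$. The goal is $\|Mx-v\|\le\epsilon\|v\|$. Up to logarithmic factors, CG on the normal equations takes $m\min(\kappa_M,m)$ operations. To our knowledge, no polynomial improvement is known when $\kappa_M=m^\theta$ with $0<\theta\le1$, even for bounded $\Delta$.

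**Theorem 4.1 (Embedding of a sparse system).** *Let $B=\lceil\log_2(8\Delta\kappa_M)\rceil$ and $0<H\le1$. The system $Mx=v$ reduces to $\lceil\log_2(1/\epsilon)\rceil$ GNet solves at accuracy $1/(\sqrt n\kappa)$, with $O(n\log n)$ further operations per solve. The neuron inputs lie in $[0,O(mBH)]$, and either of the following architectures can be used.*

1. *Any three neurons. If $\nu$ is their largest smoothness, then for any integer $\ell\ge1$,*
$$
n=O(\ell mB),\qquad \kappa=O\big(1+\Delta^2B\,\kappa_M\,H^{-\nu}\ell^{-1/2}\big).
$$
2. *Any two neurons whose larger smoothness is $\nu\ge3/2$. In this case,*
$$
n=O(mB),\qquad \kappa=O\big\{(\Delta^4B^2\kappa_M^2/H)^{\nu}\big\}.
$$

With three neurons, an observation acts as an addition gate. With two, observations can only copy values between the neurons, and the smoothness of the prior performs the additions. Both constructions are one-layer GNets with coordinate projections.

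Let $e_{\rm sp}$ be the infimum of all $a$ with the following property: for every constant $c$, systems with $\kappa_M\le m^c$ and $\epsilon=m^{-c}$ can be solved in $O(m^a)$ operations. Then $1\le e_{\rm sp}\le2$. Define $e_{\mathbf q}$ in the same way for GNet solves with $\kappa\le n^c$ and $\epsilon=n^{-c}$.

**Theorem 4.2 (Classification).** *For every fixed architecture,*

$$
e_{\mathbf q}=
\begin{cases}
1,& d=1\ \text{ or }\ \mathbf q=(1,1),\\
e_{\rm sp},&\text{otherwise.}
\end{cases}
$$

*This remains true when all $t_{j,i}$ are restricted to $[0,1]$.*

The first part of Theorem 4.1 also addresses the dependence on $\kappa$ and $W$.

**Corollary 4.1 (Optimality relative to CG).** *Let $d\ge3$, $\theta\ge0$, $0\le w\le1$ and $a=\theta+(1+w)/2>1$. Assume one of the following:*

*(i) three of the neurons are exponential and $a\le2$;*

*(ii) $1+2\theta\le3w$.*

*Suppose that, for some $\delta>0$, all instances with at most $n$ observations, $\kappa=O(n^\theta)$ and $W=O(n^w)$ can be solved to inverse polynomial accuracy in $O(n^{a-\delta})$ operations. Then, for some $\theta'\in(0,1)$ and $\delta'>0$, all systems with bounded $\Delta$ and $\kappa_M\le m^{\theta'}$ can be solved to inverse polynomial accuracy in $O(m^{1+\theta'-\delta'})$ operations.*

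Theorem 3.2 attains the exponent $a$ on these instances. Two cases are worth stating. For unrestricted ranges and any kernels, the cost $n\kappa$ cannot be polynomially improved for $\kappa\le n$ without improving on CG. For three exponential neurons with bounded inputs and inverse ranges, nearly linear time holds down to relative noise variance $1/n$. Extending it to $n^{-1-\delta}$ would improve on CG.

### 4.2 Predictive variances and the likelihood

The best known exponents for detecting a directed $k$-cycle in a graph with $m$ edges tend to $2$ as $k$ grows [20]. The $k$-cycle hypothesis states that no exponent below $2$ works for all $k$ [21].

**Theorem 4.3.** *Fix $k\ge3$ and any two neurons, with $\sigma_1=\sigma_2=1$. Suppose that $O(n^a)$ operations suffice to compute either $\log\det\Sigma$, or all predictive variances at the training inputs, to additive error $n^{-3k^2}$. Then directed $k$-cycles can be detected in $O(m^a+m\log m)$ operations.*

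Under the $k$-cycle hypothesis in our cost model, these two tasks therefore need $n^{2-o(1)}$ operations at arbitrary inverse polynomial precision. This is tight at bounded $\kappa$. Each variance needs one solve, and $\det\Sigma$ is a product of $n$ one-step predictive variances. In particular, the factor $\eta^{-2}$ in Corollary 3.1 cannot be replaced by a power of $\log(1/\eta)$. The validation loss used in [1] can be evaluated to high precision in nearly linear time, whereas the marginal likelihood cannot under this hypothesis.

## 5 Concluding remarks

Different orderings do not obstruct fast prediction at a fixed signal-to-noise ratio. As the noise vanishes, all architectures but two become as hard as general sparse linear algebra.

The algorithms are unconditional. The lower bounds are reductions, and they concern worst-case inputs. We have not analyzed rounding errors or run numerical studies, and Theorem 3.1 is the natural candidate for implementation. For smooth kernels with long ranges, low-rank preconditioning can beat Theorem 3.2, and the exact noise threshold remains open there. The optimal power of $\kappa$ for two smooth neurons is also open.

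# Supplementary Material

## S1 Preliminaries

**Proof of Lemma 2.1.** Let $\psi(u)=(e^{-u}u^l/l!)_{l<q}$, so that $c_q(u)=f^T\psi(u)$. By the binomial theorem, $\psi(u+h)=G(h)\psi(u)$, where $G(h)$ is lower triangular with entries $\psi_{l-l'}(h)$. Moreover, $G(h)G(h')=G(h+h')$ and $\|G(h)\|\le1$ for $h,h'\ge0$.

Build a balanced binary tree on the sorted inputs. A node whose inputs span $[t_-,t_+]$ stores

$$
\sum v_i\psi(t_+-t_i)\qquad\text{and}\qquad\sum v_i\psi(t_i-t_-),
$$

with sums over its leaves. A change of $v_i$ affects $O(\log n)$ nodes. The inputs at most $t$ form a disjoint union of $O(\log n)$ nodes, and each contributes $f^TG(t-t_+)$ times its first vector. The inputs above $t$ are treated symmetrically. ∎

**Function-space notation.** Discard neurons with $\sigma_j=0$. Let $\mathcal H_j$ be the reproducing kernel Hilbert space of $c_{q_j}$. Its norm is equivalent to that of the Sobolev space $H^{q_j}(\mathbb R)$. Let $\mathcal H$ consist of tuples $g=(g_j)$, with

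$$
\|g\|^2=\sum_j\sigma_j^{-2}\|g_j\|_{\mathcal H_j}^2 .
$$

Write $g(x)=\sum_jg_j(t_j(x))=\langle\phi_x,g\rangle$ and $\phi_i=\phi_{x_i}$, so that $\langle\phi_i,\phi_{i'}\rangle=K_{ii'}$.

An *expansion on $U$* is a linear combination of $\{\phi_i:i\in U\}$. By Lemma 2.1, it can be evaluated at $N$ inputs in $O\{d(|U|+N)\log n\}$ operations.

Put $T=I+\sum_i\phi_i\phi_i^*$. The predictive mean is $g^\star=\sum_i\alpha_i^\star\phi_i=T^{-1}\sum_iy_i\phi_i$. Completing the square gives

$$
\mathcal L(g):=\sum_i\{y_i-g(x_i)\}^2+\|g\|^2=\mathcal L^\star+\|g-g^\star\|_T^2, \tag{S1}
$$

where $\mathcal L^\star=\|\alpha^\star\|_\Sigma^2$. Also $\|g^\star\|_T\le\|y\|$ and $\alpha_i^\star=y_i-g^\star(x_i)$.

**Lemma S1.**

*(a) If $\|g-g^\star\|_T\le\eta\|g^\star\|_T$, then $\alpha_i=y_i-g(x_i)$ is a solve at accuracy $n\kappa^2\eta$.*

*(b) If $\alpha$ is a solve at accuracy $\epsilon$, then $g=\sum_i\alpha_i\phi_i$ satisfies $\|g-g^\star\|_T^2\le n\kappa^2\epsilon^2\mathcal L^\star$.*

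*Proof.* Let $\delta=\alpha-\alpha^\star$, and note that $\|\Sigma\|\le n\kappa^2$. In (a), $\|\delta\|\le\|g-g^\star\|_T\le\eta\|y\|$ and $\|y\|^2\le\|\Sigma\|\,\|\alpha^\star\|_\Sigma^2$. In (b), $\|g-g^\star\|_T^2=\delta^TK\Sigma\delta\le\|K\|\,\|\delta\|_\Sigma^2$. ∎

## S2 Proof of Theorem 3.1

We include the accelerated step of [12] in the form needed for both solvers.

**Lemma S2.** *Let $A\succeq\kappa^{-2}I$ be self-adjoint. Let $\Pi$ be a random orthogonal projector with $\mathbb E\Pi=I/N$ and $\Pi A\Pi\preceq\Pi$. Put $\tau=1/(N\kappa)$ and*

$$
F(x)=\tfrac12\|x-x^\star\|_A^2,\qquad \Psi(x,z)=F(x)+\tfrac1{2\kappa^2}\|z-x^\star\|^2 .
$$

*Define*

$$
w=\frac{x+\tau z}{1+\tau},\qquad w'=\frac{\tau x+z}{1+\tau},\qquad h=\Pi\nabla F(w),\qquad x^+=w-h,\qquad z^+=w'-\kappa h .
$$

*Then $\mathbb E\Psi(x^+,z^+)\le(1-\tau)\Psi(x,z)$.*

*Proof.* Write $\nabla=\nabla F(w)$. We have $\mathbb EF(x^+)\le F(w)-\|\nabla\|^2/(2N)$ and

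$$
\tfrac1{2\kappa^2}\mathbb E\|z^+-x^\star\|^2=\tfrac1{2\kappa^2}\|w'-x^\star\|^2-\tau\langle\nabla,w'-x^\star\rangle+\tfrac1{2N}\|\nabla\|^2 .
$$

Since $w'=(1-\tau)z+\tau w$ and $\tau(z-w)=w-x$,

$$
-\tau\langle\nabla,w'-x^\star\rangle=\tau\langle\nabla,x^\star-w\rangle+(1-\tau)\langle\nabla,x-w\rangle .
$$

Now combine the three inequalities

$$
\begin{aligned}
\langle\nabla,x^\star-w\rangle&\le-F(w)-\|w-x^\star\|^2/(2\kappa^2),\\
\langle\nabla,x-w\rangle&\le F(x)-F(w),\\
\|w'-x^\star\|^2&\le(1-\tau)\|z-x^\star\|^2+\tau\|w-x^\star\|^2 .
\end{aligned}
$$

All terms involving $w$ cancel. ∎

Take $A=\Sigma/\kappa^2$, which has unit diagonal, and $x^\star=\alpha^\star$. Let $\Pi$ project on a uniformly random coordinate, so $N=n$. Starting from $x=z=0$, we have $\Psi\le2F(0)$. By Markov's inequality, $O\{n\kappa\log(2/\epsilon)\}$ steps suffice.

To implement a step, put $\lambda=(1-\tau)/(1+\tau)$. After $l$ steps, store vectors $a,b$ with $x=a+\lambda^lb$ and $z=a-\lambda^lb$. Then $w=a+\lambda^{l+1}b$ and $w'=a-\lambda^{l+1}b$. A step therefore reads one entry of each of $\Sigma a$ and $\Sigma b$, and changes one entry of each of $a$ and $b$. Lemma 2.1 does this in $O(d\log n)$ operations. ∎

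The next consequence is used in Section S4.

**Lemma S3.** *Let $0\prec A'\preceq A\preceq\zeta A'$. Suppose that $(A')^{-1}$ can be applied with relative error at most $1/(6\zeta)$ in the $A'$-norm. Then $O\{\sqrt\zeta\log(2/\eta)\}$ such applications, and as many products with $A$, apply $A^{-1}$ with relative error $\eta$ in the $A$-norm.*

*Proof.* Use Lemma S2 in the inner product $\zeta\langle\cdot,A'\cdot\rangle$, with $\Pi=I$, $N=1$ and $\kappa=\sqrt\zeta$. An exact step contracts $\sqrt\Psi$ by a factor $1-\tau/2$. Since $\sqrt\Psi$ is a norm of $(x-x^\star,z-x^\star)$, an error $e$ in $h$ changes it by at most $\|e\|$. Finally,

$$
\|e\|\le\frac{\|\nabla F(w)\|}{6\zeta}\le\frac{\kappa\sqrt{2\Psi}}{6\zeta}\le\frac\tau4\sqrt\Psi .
$$

So an inexact step contracts $\sqrt\Psi$ by a factor $1-\tau/4$. ∎

## S3 Variance estimation and proof of Corollary 3.1

Let $A=I+\sum_{i\in S}w_i\phi_i\phi_i^*$ with $w_i>0$, and put $v(x)=\langle\phi_x,A^{-1}\phi_x\rangle$. Draw $Z$ from the GP prior at the training and test inputs. This takes linear time per neuron after sorting, by the state-space representation [2]. With independent standard normal $\xi_i$, set

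$$
\tilde y_i=Z(x_i)+\xi_i/\sqrt{w_i},\qquad \hat g=A^{-1}\sum_{i\in S}w_i\tilde y_i\phi_i .
$$

Then $\hat g$ is the conditional mean of $Z$ given $\tilde y$, so $Z(x)-\hat g(x)\sim\mathcal N(0,v(x))$. By the chi-squared tail bound, the mean square of $O\{\eta^{-2}\log(n^*/\delta)\}$ independent draws is within a factor $1\pm\eta/2$ of $v(x)$ at all $n^*$ inputs, with probability at least $1-\delta$.

Replacing $\hat g$ by $g$ changes a draw by at most $\|g-\hat g\|_A\sqrt{v(x)}$. It therefore suffices that $\|g-\hat g\|_A\le\eta/10$. We have $\|\hat g\|_A^2\le\sum_iw_i\tilde y_i^2$, whose expectation is at most $n\|A\|$. By Markov's inequality, a relative accuracy of $\{\eta\delta/(nn^*\|A\|)\}^{O(1)}$ is enough for all draws, except with probability $\delta$.

For Corollary 3.1, take $A=T$ and use Lemma S1(b). The predictive variance is $1+v(x)$. ∎

## S4 Proof of Theorem 3.2

Let $P=\operatorname{tr}K\le n\kappa^2$. If $P\le1$, then $I\preceq\Sigma\preceq2I$ and the result is immediate. Otherwise put $b=\lceil\sqrt\Lambda\rceil$ and $\gamma=P^{1/(2b)}\le e^{\sqrt\Lambda}$. For $0\le l\le b$, define

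$$
T_l=I+\gamma^{-2l}\sum_i\phi_i\phi_i^*,\qquad P_l=\gamma^{-2l}P .
$$

Then $T_0=T$, $T_b\preceq2I$, and $T_{l+1}\preceq T_l\preceq\gamma^2T_{l+1}$.

**Effective dimension.** We claim that

$$
D_l:=\gamma^{-2l}\sum_i\langle\phi_i,T_l^{-1}\phi_i\rangle\le4\sqrt{P_lW}. \tag{S2}
$$

If $\lambda_1\ge\lambda_2\ge\cdots$ are the eigenvalues of $\gamma^{-2l}K$, then $D_l=\sum_i\lambda_i/(1+\lambda_i)\le P_l$. This proves (S2) when $P_l\le W$.

Otherwise, split each occupied unit interval into $N=\lceil\sqrt{P_l/W}\rceil$ equal parts, and round each $t_{j,i}$ to the left end of its part. The rounded features $\tilde\phi_i$ lie in a space of dimension at most $NW$. Since $1-c_q(u)\le u$, we have $\|\phi_i-\tilde\phi_i\|^2\le2\|\phi_i\|^2/N$. The Eckart–Young theorem gives $\sum_{i>NW}\lambda_i\le2P_l/N$. Hence $D_l\le NW+2P_l/N$, which proves (S2).

**The hierarchy.** We construct operators $A_l=I+\sum_{i\in S_l}w_{l,i}\phi_i\phi_i^*$, with $A_b=I$, such that

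$$
\tfrac12T_l\preceq A_l\preceq\tfrac32T_l,\qquad |S_l|\le C\Lambda\gamma\sqrt{P_lW}. \tag{S3}
$$

Let $U_l=\bigcup_{l'\ge l}S_{l'}$. We also construct a routine $\mathsf S_l$ that maps an expansion $r$ on $U_l$ to an expansion on $U_l$. Its output approximates $A_l^{-1}r$ with relative error $\eta_0=(3n\kappa)^{-C}$ in the $A_l$-norm. The routine $\mathsf S_b$ is trivial. Suppose that level $l+1$ has been built.

*Sampling.* By Section S3, $O(\Lambda)$ calls to $\mathsf S_{l+1}$ give estimates

$$
\tilde v_i\in[v_i,4v_i],\qquad v_i=\langle\phi_i,A_{l+1}^{-1}\phi_i\rangle,
$$

for all $i$. Keep index $i$ independently with probability $p_i=\min(1,C\Lambda\gamma^{-2l}\tilde v_i)$, and give it weight $\gamma^{-2l}/p_i$.

We have $\langle\phi_i,T_l^{-1}\phi_i\rangle\le\frac32v_i$. Thus $T_l^{-1/2}(A_l-T_l)T_l^{-1/2}$ is a sum of independent centered matrices on a space of dimension at most $n$. The norm of each term, and the norm of the total variance, are $O(1/(C\Lambda))$. The matrix Bernstein inequality [22] gives the first part of (S3).

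Also $v_i\le2\langle\phi_i,T_{l+1}^{-1}\phi_i\rangle$, so (S2) gives

$$
\sum_ip_i=O(\Lambda\gamma^2D_{l+1})=O\big(\Lambda\gamma\sqrt{P_lW}\big).
$$

Since $P_lW\ge1$, a Chernoff bound gives the second part of (S3). For large enough constants, these events hold at all levels with probability at least $2/3$.

*Solving.* By (S3), $\frac13A_{l+1}\preceq A_l\preceq3\gamma^2A_{l+1}$. Define $\mathsf S_l$ by Lemma S3 with $\zeta=9\gamma^2$, which takes $O(\gamma\Lambda)$ iterations. To apply $A_{l+1}^{-1}$ to an expansion $r$ on $U_l$, use

$$
A_{l+1}^{-1}r=r-A_{l+1}^{-1}(A_{l+1}-I)r .
$$

Here $(A_{l+1}-I)r$ is an expansion on $S_{l+1}$, so $\mathsf S_{l+1}$ applies to it. The resulting relative error is at most $\|A_{l+1}\|\eta_0\le2n\kappa^2\eta_0$. This is below $1/(6\zeta)$ when $C$ is large.

**Cost.** The cost $\mathcal T_l$ of $\mathsf S_l$ satisfies

$$
\mathcal T_l\le C\gamma\Lambda\,(d\Lambda|U_l|+\mathcal T_{l+1}),\qquad |U_l|\le Cb\Lambda\gamma^{1-l}\sqrt{PW}.
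$$

The factor $\gamma$ in the number of calls cancels the factor $\gamma^{-1}$ in the size of the next level. Hence, for every $l$,

$$
\mathcal T_l\le d\,(C\Lambda)^{b+5}\gamma^2\sqrt{PW}=d\,\kappa\sqrt{nW}\,e^{O(\sqrt\Lambda\log\Lambda)} .
$$

Building the hierarchy takes $O(b\Lambda)$ such calls and as many passes through the data. Finally, apply Lemma S3 to $T$, preconditioned by $A_0$, with $\zeta=3$ and accuracy $\epsilon/(n\kappa^2)$. Lemma S1(a) completes the proof. ∎

## S5 Proof of Theorem 3.3

Let $u$ collect the values of the two neurons at their distinct inputs. For one neuron, let $\varrho_1,\varrho_2,\dots$ be the correlations between consecutive distinct inputs. Its prior precision is $\sigma_j^{-2}$ times a tridiagonal matrix. The off-diagonal entries of this matrix are $-\varrho_k/(1-\varrho_k^2)$, and its diagonal entries are $1+\sum\varrho^2/(1-\varrho^2)$, with the sum over the at most two adjacent gaps. Each row therefore sums to

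$$
1-\sum\frac{\varrho}{1+\varrho}\ge0,
$$

so the prior precision is diagonally dominant.

An observation adds $(u_a+u_b)^2$ to the quadratic form, which preserves diagonal dominance. Minimizing (S1) is thus a symmetric diagonally dominant system with $O(n)$ nonzeros. Such a system can be solved to relative error $\eta$ in its energy norm in $n(\log n)^{O(1)}\log(1/\eta)$ operations [13, 14]. This energy norm is the $T$-norm of the minimum-norm interpolant of $u$. Apply Lemma S1(a) with $\eta=\epsilon/(n\kappa^2)$. ∎

## S6 Proofs for Section 4.1

### S6.1 Reduction to additions

Scale $M$ so that its largest entry has modulus one. Then $\|M^{-1}\|\le\kappa_M$. Replace each nonzero entry by a signed $B$-bit fraction $\pm0.b_1\dots b_B$, with error at most $2^{-B}$. The new matrix $\tilde M$ satisfies $\|M-\tilde M\|\le1/(8\kappa_M)$. Hence $\|\tilde M^{-1}\|\le2\kappa_M$ and $\|(M-\tilde M)\tilde M^{-1}\|\le1/7$.

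It suffices to find $x$ with

$$
\|\tilde Mx-v\|\le\|v\|/4 . \tag{S4}
$$

Indeed, (S4) gives $\|Mx-v\|\le(\frac14+\frac17\cdot\frac54)\|v\|\le\|v\|/2$, and we can repeat on the residual.

**Lemma S4.** *There is a system $Eu=r$ of $O(mB)$ equations of the form $u_a-u_b-u_c=r_e$. Its unknowns include $x$, and the index $0$ denotes the constant $u_0=0$. It has the following properties.*

*(a) Every $u$ satisfies $\|\tilde Mx-v\|\le2\sqrt{\Delta B}\,\|Eu-r\|$.*

*(b) There is an exact solution $u^*$ with*

$$
\|u^*\|^2\le\sum_e\{(u_a^*)^2+(u_b^*)^2+(u_c^*)^2\}\le C\Delta^3B\kappa_M^2\|v\|^2 .
$$

*Proof.* For an entry $\pm0.b_1\dots b_B$ in column $k$, put $p_{B+1}=0$ and impose

$$
s_l=p_{l+1}+b_lx_k,\qquad s_l=p_l+p_l,\qquad l=B,\dots,1 .
$$

Then $p_1$ is the modulus of the entry times $x_k$. Accumulate these products along row $i$, using $z'=z+p_1$ for a positive entry and $z=z'+p_1$ for a negative one. A last equation sets the total equal to $v_i$. All other right-hand sides are zero.

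Row $i$ uses at most $4\Delta B$ equations, which are not shared with other rows. Each of their residuals enters $(\tilde Mx-v)_i$ with a coefficient of modulus at most one. The Cauchy–Schwarz inequality gives (a).

For (b), evaluate the circuit at $x^*=\tilde M^{-1}v$. Every value in the equations of row $i$ has square at most $4\Delta\sum_{k:M_{ik}\ne0}(x_k^*)^2$. Each column meets at most $\Delta$ rows, and every unknown occurs in some equation. Summing gives (b). ∎

Fix a smooth function $\varphi$ that equals one on $[-\frac14,\frac14]$ and is supported in $(-\frac12,\frac12)$. For any vector $u$, the function $I_u(t)=\sum_au_a\varphi(t/H-a)$ satisfies

$$
I_u(aH)=u_a,\qquad \|I_u\|_{H^q}^2\le CH^{1-2q}\|u\|^2 . \tag{S5}
$$

By Lemma S1(b), a solve at accuracy $1/(\sqrt n\kappa)$ yields $g$ with $\mathcal L(g)\le2\mathcal L^\star$. The individual functions $g_j$ can be evaluated by Lemma 2.1.

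### S6.2 Proof of Theorem 4.1(1)

Give the three neurons a common scale $\sigma$. For each equation $u_a-u_b-u_c=r_e$, create four observations with neuron inputs

$$
H(a,b,c),\qquad H(b,b,0),\qquad H(c,0,c),\qquad (0,0,0)
$$

and responses $r_e,0,0,0$. Repeat each observation $\ell$ times.

The tuple $(I_{u^*},-I_{u^*},-I_{u^*})$ fits all observations exactly. By (S5) and Lemma S4(b),

$$
\mathcal L^\star\le C\sigma^{-2}H^{-2\nu}\Delta^3B\kappa_M^2\|v\|^2 .
$$

From the computed $g$, define $u_a=g_1(aH)-g_1(0)$. Add the four fitted values with signs $+,-,-,+$. The terms in $g_2$ and $g_3$ cancel, and the result is $u_a-u_b-u_c$. Therefore

$$
\|Eu-r\|^2\le4\mathcal L(g)/\ell\le8\mathcal L^\star/\ell .
$$

By Lemma S4(a), (S4) holds for $\sigma=C\Delta^2B\kappa_MH^{-\nu}\ell^{-1/2}$. ∎

### S6.3 Proof of Theorem 4.1(2)

Order the neurons so that $q=q_1\ge q_2$, with $q\ge2$. Put $\gamma_l=(-1)^l\binom ql$. Replace each equation $u_a-u_b-u_c=r_e$ by the following three, using two new unknowns:

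$$
u_b+\gamma_1u_{b'}=0,\qquad u_c+\gamma_2u_{c'}=0,\qquad u_a+\gamma_1u_{b'}+\gamma_2u_{c'}=r_e .
$$

The original equation is the third minus the other two, and $u^*$ extends to the new unknowns. So both parts of Lemma S4 persist up to constants. After filling unused positions with the index $0$, every equation has the form

$$
\sum_{l=0}^q\gamma_lu_{a(e,l)}=r_e .
$$

Let $h\le H/(4q)$ and $\sigma_1=\sigma_2=h^{-\nu}$. For equation $e$, create $q+1$ observations with inputs

$$
(eH+lh,\ a(e,l)H),\qquad l=0,\dots,q .
$$

Their responses are $y_{e,0}=r_e$ and $y_{e,l}=0$ for $l\ge1$.

*Decoding.* Put $u_a=g_2(aH)-g_2(0)$, and let $\xi_{e,l}$ be the residuals of the observations. Since $\sum_l\gamma_l=0$,

$$
r_e-\sum_l\gamma_lu_{a(e,l)}=\sum_l\gamma_l\xi_{e,l}+\sum_l\gamma_lg_1(eH+lh).
$$

The last sum is a $q$th finite difference. Its square is at most

$$
Ch^{2q-1}\int_{eH}^{eH+qh}|g_1^{(q)}|^2 .
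$$

These intervals are disjoint, and $h^{2q-1}=\sigma_1^{-2}$. Hence $\|Eu-r\|^2\le C\mathcal L(g)\le2C\mathcal L^\star$.

*An exact fit.* Take $g_2=I_{u^*}$. For each $e$, the numbers $z_{e,l}=y_{e,l}-u^*_{a(e,l)}$ have vanishing $q$th difference. They are therefore the values $Q_e(l)$ of a polynomial of degree below $q$, whose coefficients are $O(\|z_e\|)$. Take

$$
g_1(t)=\sum_eQ_e\Big(\frac{t-eH}{h}\Big)\,\varphi\Big(\frac tH-e\Big).
$$

This pair fits all observations. Rescaling each term to unit width gives

$$
\|g_1\|_{H^q}^2\le CH^{1-2q}(H/h)^{2q-2}\sum_e\|z_e\|^2 .
$$

Multiply by $\sigma_1^{-2}=h^{2q-1}$, and bound $g_2$ by (S5). Lemma S4(b) then gives

$$
\mathcal L^\star\le C\,(h/H)\,\Delta^3B\kappa_M^2\|v\|^2 .
$$

Thus (S4) holds for $h=H/(C\Delta^4B^2\kappa_M^2)$. ∎

### S6.4 Proof of Theorem 4.2

The first case follows from Kalman smoothing [2] and Theorem 3.3.

Every other architecture contains three neurons, or two neurons of which one has $q\ge2$. Give the remaining neurons variance zero. Apply Theorem 4.1 with $\Delta\le m$ and $H=1/(CmB)$, taking $\ell=1$ in part 1. The inputs lie in $[0,1]$, $n=O(m\log m)$, and $\kappa$ is polynomial in $m$. Hence $e_{\rm sp}\le e_{\mathbf q}$.

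For the converse, regard the JIKF states as unknowns. In the sorted order of each neuron, let $G_i=G(t_i-t_{i-1})$ and impose

$$
a_i^-=G_ia_{i-1}^-+\alpha_i\psi(0),\qquad a_i^+=G_{i+1}\{a_{i+1}^++\alpha_{i+1}\psi(0)\},
$$

with $a_1^-=\alpha_1\psi(0)$ and $a_n^+=0$. For each observation, also impose

$$
\alpha_i+\sum_j\sigma_j^2f_j^T(a_{j,i}^-+a_{j,i}^+)=y_i,
$$

where $f_j$ is the coefficient vector of $c_{q_j}$.

This is a square system with $O(n)$ nonzero entries, each $O(\kappa^2)$. Products of the $G_i$ have norm at most one, so the block acting on the states has an inverse of norm $O(n)$. Its Schur complement is $\Sigma\succeq I$. The condition number is therefore polynomial in $n$ and $\kappa$, and $e_{\mathbf q}\le e_{\rm sp}$. ∎

### S6.5 Proof of Corollary 4.1

Fix a small $\eta>0$ and use Theorem 4.1(1) with the following parameters.

- In case (i), take $m=n^{1-\eta}$, $\kappa_M=n^{a-1-2\eta}$, $H=n^{w-1}$ and $\ell=1$.
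- In case (ii), take $m=n^{w-\eta}$, $\kappa_M=n^{a-w-2\eta}$, $H=1$ and $\ell=\lceil n^{1-w}\rceil$.

In both cases, for large $n$, the GNet has at most $n$ observations, $\kappa=O(n^\theta)$ and $W=O(n^w)$. Moreover, $\kappa_M=m^{\theta'}$ with $0<\theta'<1$, and $m\kappa_M=n^{a-3\eta}$. The assumed algorithm solves the system in $(n+n^{a-\delta})(\log n)^{O(1)}$ operations. This is polynomially smaller than $m\kappa_M$ when $3\eta<\min(\delta,a-1)$. ∎

## S7 Proof of Theorem 4.3

Constants in this section may depend on $k$.

Color the vertices independently and uniformly by $\mathbb Z/k\mathbb Z$, and keep the edges that increase the color by one. A given $k$-cycle survives with probability at least $k^{-k}$, so a constant number of repetitions suffices. Pad with isolated edges so that there are $m$ edges. Forget the directions, and call the resulting graph $\mathcal G$.

**The covariance of a graph.** Create one observation for each of the $n=2m$ half-edges. In neuron 1, the half-edges at a vertex share an input. In neuron 2, the two halves of an edge are at distance $L$, where $L$ is the least integer with

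$$
\tau:=c_{q_2}(L)\le n^{-k-2}.
$$

Since $c_q(u+1)\ge c_q(u)/e$, we have $\tau\ge n^{-k-2}/e$. In both neurons, separate distinct groups by $C\log n$. Up to a matrix of norm at most $n^{-4k^2}$, the covariance is

$$
\Sigma_+=2I+J+\tau N_+ .
$$

Here $J$ has an all-ones block for each vertex, and $N_+$ exchanges the two halves of each edge. Both covariances dominate $I$, so the neglected matrix changes $\log\det\Sigma$ and $\operatorname{tr}\Sigma^{-1}$ by $O(n^{1-4k^2})$.

Next form the double cover of $\mathcal G$ in which exactly the edges between colors $-1$ and $0$ switch sheets. Apply the same construction, with the same $L$. Splitting into symmetric and antisymmetric vectors shows that its idealized covariance is orthogonally similar to $\Sigma_+\oplus\Sigma_-$. Here $\Sigma_-=2I+J+\tau N_-$, and $N_-$ is $N_+$ with the sign reversed on the switching edges.

The predictive variance at $x_i$ equals $2-(\Sigma^{-1})_{ii}$. Two calls to the assumed algorithm therefore give one of

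$$
D_1=\log\det\Sigma_--\log\det\Sigma_+,\qquad D_2=\operatorname{tr}\Sigma_-^{-1}-\operatorname{tr}\Sigma_+^{-1},
$$

with error $O(n^{1-3k^2})$.

**Expansion in closed walks.** Put $S=(2I+J)^{-1}$, so that $\|S\|\le1/2$. Then

$$
\begin{aligned}
\log\det\Sigma_\pm&=\log\det S^{-1}-\sum_{l\ge1}\frac{(-\tau)^l}{l}\operatorname{tr}\{(N_\pm S)^l\},\\
\operatorname{tr}\Sigma_\pm^{-1}&=\sum_{l\ge0}(-\tau)^l\operatorname{tr}\{S(N_\pm S)^l\}.
\end{aligned}
$$

The matrices $S$ and $S^2$ are block diagonal by vertex. Each trace of order $l$ is thus a sum over closed walks of length $l$ in $\mathcal G$.

A walk contributes to $D_1$ or $D_2$ only if it uses the switching edges an odd number of times. It must then wind around the color circle. So the terms with $l<k$ vanish, and the walks contributing at $l=k$ are exactly the traversals of directed $k$-cycles, in either direction.

Such a walk enters and leaves each vertex through different half-edges. At a vertex of degree $s$, the off-diagonal entries of $S$ and $S^2$ are, respectively,

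$$
-\frac1{2(2+s)}\qquad\text{and}\qquad-\frac1s\Big\{\frac14-\frac1{(2+s)^2}\Big\}.
$$

Both are negative and have modulus at least $1/(8n)$. All contributions of order $k$ to $D_i$ therefore have the same sign. Their total has modulus at least $\tau^k(8n)^{-k}$ if a $k$-cycle exists, and it is zero otherwise.

The terms with $l>k$ sum to $O(n\tau^{k+1})=O(\tau^kn^{-k-1})$. The computational error is also $O(\tau^kn^{-k-1})$, because $3k^2-1\ge k^2+3k+1$ for $k\ge3$. For large $n$, comparing the computed $|D_i|$ with $\tau^kn^{-k-1/2}$ decides whether the colored graph has a directed $k$-cycle. ∎
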